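# Every Convergence Pattern Occurs Between TD and FQI: Sharp Bounds for Target Networks with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Fitted Q-Iteration (PFQI) takes $t$ updates toward each frozen target, and so connects Temporal Difference learning (TD, $t=1$) to Fitted Q-Iteration (FQI, $t=\infty$). Existing theory describes the two ends of this transition. We determine what can happen in between, for expected updates with linear features and learning rates that do not overshoot. Let $\kappa$ bound the ratio of the target policy to the behavior policy. If $\gamma^2\kappa\le1$, every period converges. If $\gamma^2\kappa>1$, the possible sets of convergent periods are exactly the finite and cofinite sets. To produce every pattern on the first $n$ periods, $\Theta(\sqrt{n/\log n})$ features are necessary and sufficient. With $d$ features, PFQI can switch between convergence and divergence $d^{\Omega(\log d)}$ times as $t$ grows, although TD and FQI both converge. Arbitrary patterns on $n$ consecutive periods also occur with spectral radii bounded away from one, and then take $\Theta(n)$ features.

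## 1 Introduction

In off-policy policy evaluation, a common response to divergence is to refresh the target network less often. Wu, Greenwald and Parr [1] showed that, with linear features, this changes only the preconditioner of one iterative method. They proved that if TD is stable, then each period converges at a small enough learning rate (their Theorem 8.1). For a nonsingular system, they also proved that convergence of FQI implies convergence at all large periods (their Theorem 8.3). One might hope to join these statements, for example by showing that the convergent periods form a few intervals when both ends converge. This paper shows that no such extension holds, even for nearly on-policy data.

Section 3 gives our main tool: the preconditioner of PFQI can evaluate a prescribed matrix function of $t$, whose spectrum then decides convergence. Section 4 uses it to characterize the possible sets of convergent periods. The change from "all periods converge" to "every pattern occurs" happens exactly at $\gamma^2\kappa=1$. At $\gamma=0.99$, a behavior policy that follows the target policy with probability $0.98$ is already past this threshold.

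Section 5 determines, up to constants, how many features an arbitrary pattern requires. It also shows that the number of convergence intervals is not bounded by any polynomial in the number of features. Section 6 gives matching bounds when convergence and divergence must hold with a fixed margin. All proofs are in the appendices.

**Related work.** Fellows et al. [2] and Che et al. [3] give conditions under which long periods stabilize TD. Lee [4] proves endpoint results for linear Q-learning and points out that the endpoints do not order the intermediate periods. Non-monotonicity itself is therefore not our claim. To our knowledge, the characterization and the bounds on the number of features are new.

For differential TD, Antrobius and Zhang [5] construct a stability region with two components. They use the Routh–Hurwitz criterion to show that there are always finitely many, and Proposition 4.2 follows the same approach. In linear control, a scalar feedback gain has at most $\lceil d/2\rceil$ stabilizing intervals in dimension $d$ [6]. The target period is also a scalar, but behaves very differently.

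Several ingredients come from elsewhere. Proposition 4.1 adapts the contraction argument of Tsitsiklis and Van Roy [7], and Lemma 3.1 uses geometrically growing features, as in their divergence example [8]. Theorem 4.3 splits a polynomial in the manner of Paterson and Stockmeyer [9]. The recursion behind Theorem 5.2 is a matrix version of the parametric shortest path constructions of Carstensen [10] and of Mulmuley and Shah [11]. Storing logarithmically many bits per parameter, as in Theorem 5.1, follows an idea of Maass [12].

## 2 Preliminaries

We use the notation of [1]. An *instance* consists of a finite MDP with discount $\gamma\in(0,1)$, a target policy $\pi$ with state-action transition matrix $\mathbf P_\pi$, a sampling distribution $\mu$ of full support, and a feature matrix $\Phi$ with $d$ columns. With $\mathbf D=\operatorname{diag}(\mu)$,
$$\Sigma_{cov}=\Phi^\top\mathbf D\Phi,\qquad \Sigma_{cr}=\Phi^\top\mathbf D\mathbf P_\pi\Phi,\qquad \theta_{\phi,r}=\Phi^\top\mathbf DR .$$
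Throughout, instances are required to have a nonsingular target linear system. That is, $A=\Sigma_{cov}-\gamma\Sigma_{cr}$ is invertible, and hence so is $\Sigma_{cov}$.

**Definition 2.1.** An instance is *$\kappa$-close* if $\mu$ is a stationary state-action distribution of a behavior policy $\pi_b$ with $\pi(a\mid s)\le\kappa\,\pi_b(a\mid s)$ for all $s,a$. We write $g=\gamma\sqrt\kappa$.

Let $[n]=\{1,\dots,n\}$ and $\mathbb N=\{1,2,\dots\}$, and let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be its one-point compactification. Powers at $t=\infty$ denote limits. For a square matrix $M$, $\rho(M)$ is the spectral radius and $\operatorname{st}(M)$ is the smallest real part of an eigenvalue. Thus $M$ is positive stable if and only if $\operatorname{st}(M)>0$.

### 2.1 Introduction to algorithms

**PFQI.** With period $t$ and learning rate $\alpha$, the target parameters follow the preconditioned iteration [1, Section 3]
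$$\theta_{k+1}=(I-M_tA)\theta_k+M_t\theta_{\phi,r},\qquad M_t=\big(I-(I-\alpha\Sigma_{cov})^t\big)\Sigma_{cov}^{-1}.$$
We always take $0<\alpha\le1/\lambda_{\max}(\Sigma_{cov})$, so the inner regression never overshoots. TD is the case $t=1$ and FQI is the case $t=\infty$.

**Normal form.** Rotate the features so that $\Sigma_{cov}$ is diagonal, and put
$$X=I-\alpha\Sigma_{cov},\qquad G=\gamma\Sigma_{cov}^{-1/2}\Sigma_{cr}\Sigma_{cov}^{-1/2}.$$
The diagonal entries of $X$ lie in $[0,1)$. Conjugating $I-M_tA$ by $\Sigma_{cov}^{1/2}$ gives
$$H_t=I-(I-X^t)(I-G)=X^t+(I-X^t)G. \tag{1}$$
Since $1$ is not an eigenvalue of $H_t$, PFQI converges from every initial point if and only if $\rho(H_t)<1$. This does not depend on the rewards.

**Definition 2.2.** The *convergence set* of an instance and a learning rate is $\mathcal T=\{t\in\mathbb N:\rho(H_t)<1\}$. A *switch* of $S\subseteq\mathbb N$ is a $t\in\mathbb N$ such that exactly one of $t,t+1$ lies in $S$.

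When we construct an instance, we also choose its learning rate. That rate is the same for all periods.

## 3 Programming the preconditioner

**From matrices to MDPs.** Lemma 3.1 lets us design $X$ and $G$ directly. When $g>1$, it covers every $G$ close enough to the identity for which $I-G$ is invertible.

**Lemma 3.1.** Let $\kappa>1$, and let $\Sigma$ be a positive diagonal matrix. Suppose $I-G$ is invertible and every absolute row sum and column sum of $G$ is less than $g$. Then some $\kappa$-close instance with two actions has $\Sigma_{cov}=\Sigma$ and $\gamma\Sigma_{cr}=\Sigma^{1/2}G\Sigma^{1/2}$.

**From functions of the period to matrices.** A *program* is a function
$$F(t)=C_r\Lambda_r^tC_{r-1}\cdots C_1\Lambda_1^tC_0,$$
where the $C_j$ are real matrices and the *layers* $\Lambda_j$ are positive diagonal matrices. Their diagonal entries are the *bases*. The *depth* is $r$, the *width* is the largest dimension of a layer, and the *size* is the sum of these dimensions.

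Theorem 3.2 converts a program into an instance with a constant-factor overhead. Some features form undamped oscillators. The others compute $F(t)$ and feed it back weakly as damping.

**Theorem 3.2.** Let $g>1$ and $b,\beta\in(0,1)$. Let $F$ be an $m\times m$ program of depth at least one and size $w$, with bases in $[b,1]$. Suppose $\operatorname{st}(F(t))\ne0$ for all $t\in\overline{\mathbb N}$. Then there is a $\kappa$-close instance with at most $2m+2w$ features and $\alpha\lambda_{\max}(\Sigma_{cov})\le1-\beta b$ such that, for every $t\in\overline{\mathbb N}$,
$$\operatorname{st}(F(t))>0\ \Rightarrow\ \rho(H_t)<1,\qquad \operatorname{st}(F(t))<0\ \Rightarrow\ \rho(H_t)>1 .$$

## 4 The convergence sets of PFQI

There are two general restrictions on a convergence set. Data close enough to on-policy make every period converge, and there are always finitely many switches.

**Proposition 4.1.** Every $\kappa$-close instance has $\|G\|_2\le g$. For all $t\in\overline{\mathbb N}$, we have $\rho(H_t)<1$ if $g\le1$, and $\rho(H_t)\le g$ if $g>1$.

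**Proposition 4.2.** The convergence set of any instance with $d$ features has at most $2d(2d+1)^d$ switches. In particular, it is finite or cofinite.

Theorem 4.3 shows that above the threshold every finite or cofinite set occurs, however small we require the learning rate to be.

**Theorem 4.3 (every pattern occurs).** Let $\gamma^2\kappa>1$ and $\eta\in(0,1]$. Let $S\subseteq\mathbb N$ be finite or cofinite, with $N$ switches. There is a $\kappa$-close instance with at most $4\lceil\sqrt{N+1}\,\rceil+2$ features and $\alpha\le\eta/\lambda_{\max}(\Sigma_{cov})$ such that:

1. $\mathcal T=S$;
2. $\rho(H_t)>1$ for every $t\in\mathbb N\setminus S$;
3. FQI converges if and only if $S$ is cofinite.

For example, with ten features, PFQI can diverge at period $1000$ while TD, FQI and every other period converge. It can also converge at period $1000$ and nowhere else. Thus, at a fixed learning rate, knowing which of the other periods converge says nothing about a given one.

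**Learning rates.** For TD, the convergent learning rates form an interval $(0,\epsilon)$ whenever there are any [1, Corollary 6.3]. This property is already lost at period two.

**Proposition 4.4.** Let $\gamma^2\kappa>1$, let $0<\alpha_1<\dots<\alpha_n\le1$, and let $S\subseteq[n]$. There is a $\kappa$-close instance with $2n+2$ features and $\lambda_{\max}(\Sigma_{cov})=1$ on which PFQI with $t=2$ converges at learning rate $\alpha_j$ if and only if $j\in S$.

## 5 The number of features needed for a pattern

Theorem 4.3 is optimal in terms of the number of switches. In terms of the length of the pattern it can be improved by a factor of $\sqrt{\log n}$, and no further. The constants below are absolute. The lower bounds allow any discount factor, sampling distribution and number of states.

**Theorem 5.1 (tight bounds).** Let $\gamma^2\kappa>1$ and $n,N\ge2$.

1. For every $S\subseteq[n]$, both $S$ and $S\cup\{n+1,n+2,\dots\}$ are convergence sets of $\kappa$-close instances with $O(\sqrt{n/\log n})$ features.
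2. For some $c>0$, instances with at most $c\sqrt{n/\log n}$ features produce at most $2^{n/2}$ different sets $\mathcal T\cap[n]$.
3. Some cofinite set with $N$ switches requires $\Omega(\sqrt N)$ features.

**Superpolynomially many switches.** The normal form (1) has only $d^2+d$ parameters, which might suggest a polynomial bound on the number of switches. Parameter counting limits typical patterns, but regular patterns can be much longer.

**Theorem 5.2.** Let $\gamma^2\kappa>1$. For all large $d$, there are an even integer
$$n\ge d^{(1/4-o(1))\log_3d}$$
and a $\kappa$-close instance with at most $d$ features on which PFQI diverges exactly at the periods $2,4,\dots,n$. TD and FQI both converge on this instance.

Both constructions use the same fact. A program of small width can read the digits of $t$ and look up many table entries for each digit.

## 6 Convergence patterns with a margin

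The preceding constructions use limits and can have spectral radii extremely close to one. Theorem 6.1 shows that arbitrary patterns survive with a margin independent of their length, at the cost of more features. For $1<g\le2$, its divergence margin is a constant fraction of $g-1$, the most that Proposition 4.1 permits.

**Theorem 6.1.** Let $g>1$ and $I_n=\{n+1,\dots,2n\}$.

1. Put $\varepsilon=\min\{1,(g-1)/700\}$. For every $S\subseteq I_n$, there is a $\kappa$-close instance with $4n$ features such that $\rho(H_t)\le1-\varepsilon/2$ on $S$ and $\rho(H_t)\ge1+\varepsilon$ on $I_n\setminus S$.
2. Let $\delta\in(0,1)$. Suppose a $\kappa$-close instance with $d$ features has $\rho(H_t)\le1-\delta$ at every $t\in\mathcal T\cap I_n$. Then the number of switches $t$ with $t,t+1\in I_n$ is
$$O\!\left(\frac d\delta\log^2\frac{2+2g}{\delta}\right).$$

For fixed $g$ and a fixed small margin, $\Theta(n)$ features are therefore necessary and sufficient to produce all patterns on $I_n$. Part 2 also shows that the vanishing margins in Theorem 5.2 are unavoidable.

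## 7 Discussion

The preconditioner $M_t$ increases monotonically from $\alpha I$ to $\Sigma_{cov}^{-1}$. Once $\gamma^2\kappa>1$, convergence inherits none of this order, beyond being eventually constant in $t$. Guarantees for intermediate periods must use more about the instance than convergence at the endpoints.

Our results concern expected updates, nonsingular systems and $\alpha\le1/\lambda_{\max}(\Sigma_{cov})$. We have not determined the largest number of switches possible with $d$ features. It lies between $d^{\Omega(\log d)}$ and $2^{O(d\log d)}$.

## References

[1] Z. Wu, A. Greenwald and R. Parr. A unifying view of linear function approximation in off-policy reinforcement learning through matrix splitting and preconditioning. NeurIPS, 2025. arXiv:2501.01774.

[2] M. Fellows, M. Smith and S. Whiteson. Why target networks stabilise temporal difference methods. ICML, 2023.

[3] F. Che et al. Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. ICML, 2024.

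[4] D. Lee. Target updates may stabilize linear Q-learning: periodic and soft dynamics. arXiv:2606.02645, 2026.

[5] D. Antrobius and S. Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874, 2026.

[6] J. Bu, A. Mesbahi and M. Mesbahi. On topological properties of the set of stabilizing feedback gains. arXiv:1904.08451, 2019.

[7] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control 42, 1997.

[8] J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. Machine Learning 22, 1996.

[9] M. Paterson and L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. SIAM J. Computing 2, 1973.

[10] P. Carstensen. The complexity of some problems in parametric linear and combinatorial programming. PhD thesis, University of Michigan, 1983.

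[11] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. J. Computer and System Sciences 63, 2001.

[12] W. Maass. Neural nets with superlinear VC-dimension. Neural Computation 6, 1994.

[13] M. Marden. Geometry of Polynomials. AMS, 1966.

[14] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS 133, 1968.

[15] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 1995.

## A Programming the preconditioner

### A.1 Proof of Lemma 3.1

Choose an integer $L\ge2$ such that $g'=(1-1/L)g$ exceeds all absolute row and column sums of $G$. Put $Q=G/g'$. The numbers $r_i=1-\sum_j|Q_{ij}|$ and $c_j=1-\sum_i|Q_{ij}|$ are positive and have the same total. Hence
$$U_{ij}=|Q_{ij}|+\frac{r_ic_j}{\sum_lr_l}$$
is doubly stochastic, and $U_{ij}>|Q_{ij}|$. Define a Markov chain on $[d]\times\{\pm1\}$ by
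$$T\big((i,\sigma),(j,\tau)\big)=\tfrac12(U_{ij}+\sigma\tau Q_{ij}).$$
It is positive and doubly stochastic. Let $\psi(i,\sigma)=\sigma\sqrt d\,e_i$. Under the uniform distribution, with $\psi'$ denoting the value at the next state,
$$\mathbb E[\psi\psi^\top]=I,\qquad \mathbb E[\psi\psi'^\top]=Q.$$

The MDP has states $(\ell,i,\sigma)$ with level $\ell\in\{0,\dots,L\}$. Under either action, $(i,\sigma)$ moves according to $T$. The action *up* sends $\ell$ to $\min\{\ell+1,L\}$, and the action *reset* sends it to $0$. The target policy always chooses *up*. The behavior policy chooses *up* with probability $p=1/\kappa$.

In the stationary distribution of the behavior policy, $(i,\sigma)$ is uniform and independent of the level. Level $\ell<L$ has mass $(1-p)p^\ell$, and level $L$ has mass $p^L$. Thus $\mu$ has full support. Set
$$\phi\big((\ell,i,\sigma),\text{up}\big)=\frac{\kappa^{\ell/2}}{\sqrt{Lp(1-p)}}\,\Sigma^{1/2}\psi(i,\sigma)\qquad(\ell<L),$$
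and let all other feature vectors be zero.

Each level $\ell<L$ contributes $\Sigma/L$ to $\Sigma_{cov}$. Each level $\ell<L-1$ contributes $(\sqrt\kappa/L)\Sigma^{1/2}Q\Sigma^{1/2}$ to $\Sigma_{cr}$, and the others contribute zero. Summing gives the stated matrices. Finally, $A=\Sigma^{1/2}(I-G)\Sigma^{1/2}$ is invertible. ∎

### A.2 Proof of Theorem 3.2

Let $e(t)=1-\beta^t$. For each layer $\Lambda_j$, form a diagonal matrix $Y_j$ as follows. A base $x<1$ contributes the two entries $\beta x$ and $x$. A base $x=1$ contributes the single entry $\beta$. We have
$$\big(1-(\beta x)^t\big)-(1-x^t)=e(t)\,x^t,$$
and the second term on the left vanishes when $x=1$. Copying coordinates and then taking differences therefore gives constant matrices $U_j,V_j$ with
$$\Lambda_j^t=U_jE_j(t)V_j,\qquad E_j(t)=(I-Y_j^t)/e(t).$$
Each $E_j$ is positive diagonal and continuous on $\overline{\mathbb N}$. After absorbing $U_j,V_j$ into the constant matrices, $F$ has the form required by Lemma A.1 below. Let $B$ and $K(t)$ be given by that lemma. Put
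$$X=\beta I_{2m}\oplus Y_1\oplus\dots\oplus Y_r,\qquad G=I-\varepsilon B .$$
Then (1) becomes $H_t=I-\varepsilon e(t)K(t)$. An eigenvalue $\lambda$ of $e(t)K(t)$ gives an eigenvalue of $H_t$ with squared modulus
$$1-2\varepsilon\Re\lambda+\varepsilon^2|\lambda|^2. \tag{2}$$

If $\operatorname{st}(F(t))<0$, then (2) exceeds one for some $\lambda$. The set where $\operatorname{st}(F(t))>0$ is compact, because $\operatorname{st}(F(t))$ is continuous and never zero. On that set, $\Re\lambda$ has a positive lower bound and $|\lambda|$ is bounded. So one small $\varepsilon>0$ gives $\rho(H_t)<1$ on the whole set.

Decrease $\varepsilon$ until the absolute row and column sums of $G$ are below $g$. Apply Lemma 3.1 with $\Sigma=I-X$, and take $\alpha=1$. There are at most $2m+2w$ features, and the diagonal entries of $X$ lie in $[\beta b,1)$. ∎

**Lemma A.1.** Let $\Omega$ be a nonempty compact metric space, let $r\ge1$, and let $E_1,\dots,E_r$ be continuous positive diagonal matrix functions on $\Omega$. Suppose
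$$F(\omega)=C_rE_r(\omega)C_{r-1}\cdots E_1(\omega)C_0$$
is $m\times m$ and $\operatorname{st}(F(\omega))$ is never zero. Then there is an invertible real matrix $B$ such that
$$K(\omega)=\big(I_{2m}\oplus E_1(\omega)\oplus\dots\oplus E_r(\omega)\big)B$$
satisfies $\operatorname{sign}\operatorname{st}(K(\omega))=\operatorname{sign}\operatorname{st}(F(\omega))$ for all $\omega$.

*Proof.* Let $J=\begin{pmatrix}0&-I_m\\ I_m&0\end{pmatrix}$ and $L=(I_m\ \ 0)$. For $\delta,\nu>0$, let $B$ map $(u,v_1,\dots,v_r)$ to
$$\big(Ju+\nu J^rL^\top C_rv_r,\ \ \delta v_1+C_0Lu,\ \ \delta v_2+C_1v_1,\ \dots,\ \delta v_r+C_{r-1}v_{r-1}\big).$$
For nonreal $z$, define
$$W(z,\omega)=C_r(zI-\delta E_r)^{-1}E_rC_{r-1}\cdots(zI-\delta E_1)^{-1}E_1C_0 .$$
As $\delta\to0$, $\mathrm i^rW(\mathrm i,\omega)\to F(\omega)$ uniformly on $\Omega$. Fix $\delta$ so small that $\operatorname{st}(\mathrm i^rW(\mathrm i,\omega))$ has the sign of $\operatorname{st}(F(\omega))$ everywhere.

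Eliminating $v_1,\dots,v_r$ by a Schur complement gives
$$\det(zI-K)=\Delta(z)\prod_j\det(zI-\delta E_j),\qquad \Delta(z)=\det\big(zI-J-\nu J^rL^\top WL\big).$$
Since $J^2=-I$ and $LJL^\top=0$, we have $Lf(J)L^\top=\frac12(f(\mathrm i)+f(-\mathrm i))I_m$ for any rational $f$ defined at $\pm\mathrm i$. Apply this to $f(y)=y^r/(z-y)$ and use $\det(I-UV)=\det(I-VU)$. We obtain
$$\Delta(z)=\det\Big((z^2+1)I_m-\tfrac\nu2\big[\mathrm i^r(z+\mathrm i)+(-\mathrm i)^r(z-\mathrm i)\big]W(z,\omega)\Big), \tag{3}$$
which also holds at $z=\pm\mathrm i$ by continuity.

We claim that every small $\nu$ works. Otherwise there are $\nu_k\to0$ and $\omega_k\to\omega$ at which $K$ is singular or $\operatorname{st}(K)$ has the wrong sign. At $\nu=0$, the matrix $K(\omega)$ is block triangular. So along this sequence, $m$ eigenvalues tend to $\mathrm i$, their conjugates tend to $-\mathrm i$, and all others tend to positive numbers. In particular, $K$ is eventually invertible. By (3),
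$$\nu_k^{-m}\Delta(\mathrm i+\nu_k\zeta)\ \longrightarrow\ \mathrm i^m\det\big(2\zeta I-\mathrm i^rW(\mathrm i,\omega)\big)$$
locally uniformly in $\zeta$.

By Hurwitz's theorem, the $m$ eigenvalues near $\mathrm i$ are $\mathrm i+\nu_k(\zeta_j+o(1))$, where the $2\zeta_j$ are the eigenvalues of $\mathrm i^rW(\mathrm i,\omega)$. Hence, for large $k$, $\operatorname{st}(K)$ has the sign of $\operatorname{st}(F(\omega))$, which is also the sign of $\operatorname{st}(F(\omega_k))$. This is a contradiction. ∎

## B The convergence sets of PFQI

### B.1 Proof of Proposition 4.1

Let $\bar\mu$ be the state marginal of $\mu$. Stationarity gives
$$(\mu\mathbf P_\pi)(s,a)=\bar\mu(s)\pi(a\mid s)\le\kappa\mu(s,a).$$
By Jensen's inequality, $\|\mathbf P_\pi f\|_\mu\le\sqrt\kappa\|f\|_\mu$ for every complex $f$. Put $f_v=\Phi\Sigma_{cov}^{-1/2}v$. Then $\|f_v\|_\mu=\|v\|_2$ and $u^{\mathrm H}Gv=\gamma\langle f_u,\mathbf P_\pi f_v\rangle_\mu$, so $\|G\|_2\le g$.

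If $g\le1$, then $|v^{\mathrm H}Gv|<1$ for every unit vector $v$. Otherwise, equality in Cauchy–Schwarz would give $\gamma\mathbf P_\pi f_v=\zeta f_v$ with $|\zeta|=1$, contradicting $\rho(\gamma\mathbf P_\pi)=\gamma$.

Now let $H_tv=zv$ with $\|v\|_2=1$. Multiplying by $v^{\mathrm H}(I-X^t)^{-1}$ gives
$$z=\frac{k+v^{\mathrm H}Gv}{k+1},\qquad k=v^{\mathrm H}(I-X^t)^{-1}X^tv\ge0 .$$
Both bounds on $\rho(H_t)$ follow. ∎

### B.2 Proof of Proposition 4.2

Write $X=\operatorname{diag}(x_i)$ and let $t>0$ be real. The quantity $x_i^t$ appears only in row $i$ of $H_t$. So each coefficient of the characteristic polynomial has degree at most one in each $x_i^t$. Each of the $d$ polynomials in Fact B.1 then has degree at most $2d$ in each $x_i^t$. As a function of $t$, it is a linear combination of at most $(2d+1)^d$ real exponentials. By Rolle's theorem, it vanishes identically or has fewer than $(2d+1)^d$ zeros.

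At a switch $t$, one of these functions is positive at one end of $[t,t+1]$ and nonpositive at the other. It is not identically zero, and it has a zero in that interval. Each zero lies in at most two such intervals, which gives the bound. ∎

**Fact B.1 (Schur–Cohn criterion [13, Chapter X]).** There are $d$ real polynomials of degree at most $2d$ in the coefficients of a monic real polynomial of degree $d$ that are all positive if and only if all its roots lie in the open unit disk.

### B.3 Proof of Theorem 4.3

Let $t_1,\dots,t_N$ be the switches and let $k=\lceil\sqrt{N+1}\,\rceil$. Choose $x,\beta\in(0,1)$ with $\beta x^{k^2}\ge1-\eta$. Define
$$p(y)=\pm\prod_{j=1}^N\big(1-y/x^{t_j+1/2}\big)=\sum_{l<k^2}p_ly^l,$$
with the plus sign exactly when $S$ is cofinite. The sequence $p(x^t)$ is never zero, changes sign exactly at the switches, and tends to $p(0)=\pm1$. It is therefore positive exactly on $S$. Moreover,
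$$p(x^t)=\sum_{i,j=0}^{k-1}(x^{ki})^t\,p_{ki+j}\,(x^j)^t$$
is a scalar program with two layers of dimension $k$ and bases in $[x^{k^2},1]$. Theorem 3.2 gives the result with at most $4k+2$ features. ∎

### B.4 Proof of Proposition 4.4

At $t=2$, a covariance eigenvalue $\lambda$ gives the entry $\alpha\lambda(2-\alpha\lambda)$ of $I-X^2$. The ratio of the entries for $\lambda=\frac12$ and $\lambda=1$ is $h(\alpha)=(4-\alpha)/(8-4\alpha)$. It is positive and strictly increasing on $(0,1]$.

Choose $F(\alpha)=\pm\prod_{l=1}^n(h(\alpha)-c_l)$ to be positive at $\alpha_j$ for $j\in S$ and negative at the other $\alpha_j$. To do so, put one $c_l$ between $h(\alpha_j)$ and $h(\alpha_{j+1})$ at each required sign change, and set the remaining $c_l$ to zero. Each factor equals $(1,\,-c_l)\operatorname{diag}(h(\alpha),1)\,(1,\,1)^\top$.

Apply Lemma A.1 on $\Omega=\{\alpha_1,\dots,\alpha_n\}$. With $\Sigma=I_2\oplus\bigoplus_{l=1}^n\operatorname{diag}(\frac12,1)$ and $G=I-\varepsilon B$, we get $H_2=I-\varepsilon\alpha(2-\alpha)K(\alpha)$. For small $\varepsilon$, equation (2) and Lemma 3.1 complete the proof. ∎

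## C The number of features needed for a pattern

Call a matrix function $\Psi$ on $\{0,\dots,n-1\}$ *$(w,r)$-approximable* if it is a pointwise limit of functions $F(t)/c(t)$, where $F$ is a program of width at most $w$ and depth at most $r$, and $c$ is any positive scalar function. The bases here may be any positive numbers. This class is closed under limits, multiplication by constant matrices, and multiplication by positive scalar functions. In a product of approximable functions, the depths add and the width is the maximum of the widths.

The two proofs below use Lemmas C.1–C.3, which follow them.

### C.1 Proof of Theorem 5.1

**Part 1.** Theorem 4.3 handles bounded $n$, so let $n$ be large. Put
$$k=\big\lceil4\sqrt{n/\log_2n}\,\big\rceil,\qquad \ell=\lfloor\tfrac12\log_2k\rfloor,\qquad b=\lfloor k/\ell\rfloor,\qquad n'=kb\ell^2 .$$
Then $n'\ge k^2\ell/2\ge n$. Write each $t\in\{0,\dots,n'-1\}$ with three digits:
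$$t=(i\ell+j)b\ell+s,\qquad 0\le i<k,\quad0\le j<\ell,\quad0\le s<b\ell .$$
All three radices are at most $k$. Write also $s=\ell u+v$ with $0\le u<b$ and $0\le v<\ell$. Let $y(i,j,u)\in\{0,1\}^\ell$ be the word whose bit $v$ is one exactly when $t+1$ belongs to the desired set.

We first find codewords $z_l(u)\in\{0,1\}^\ell$, for $l\in[2k]$ and $0\le u<b$, with the following property. For every $i$ there is an injection $(j,u)\mapsto l_i(j,u)\in[2k]$ such that
$$z_{l_i(j,u)}(u)=y(i,j,u). \tag{4}$$

Choose the codewords independently and uniformly. Fix $i$ and process $u=0,1,\dots,b-1$ in order. At each stage at least $2k-b\ell\ge k$ indices are unused, and the unused set depends only on codewords from earlier stages. Take $\ell$ disjoint groups of $b$ unused indices, one for each $j$. From each group pick an index satisfying (4). A group contains no such index with probability
$$(1-2^{-\ell})^b\le e^{-b/\sqrt k}.$$
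There are at most $k^2$ triples $(i,j,u)$, and $k^2e^{-b/\sqrt k}<1$ for large $k$. So suitable codewords exist.

Define $w_l(i)=bj+u$ if $l=l_i(j,u)$, and $w_l(i)=-1$ if $l$ is unused for this $i$. Let
$$\Psi(t)=\operatorname{diag}_{l\in[2k]}\Big(\big(w_l(i)-bj-u\big)^2+z_l(u)_v-\tfrac12\Big).$$
The entry with $l=l_i(j,u)$ equals $y(i,j,u)_v-\frac12$. Every other entry is at least $\frac12$. Hence $\operatorname{st}(\Psi(t))=\pm\frac12$, with the plus sign exactly when $t+1$ is in the desired set.

Expanding the square writes each entry as a sum of seven terms, each a product of functions of the single digits $i,j,s$. Place all these terms on the diagonal of a matrix $\widetilde\Psi$ of dimension $14k$. Then $\Psi=V^\top\widetilde\Psi V$, where $V$ is a stack of seven identity matrices. By Lemma C.2, $\Psi$ is $(17k,39)$-approximable. Lemma C.3 gives an instance with $O(k)$ features and the desired behavior beyond $n'$.

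**Part 2.** We use Warren's theorem [14] in the form given in [15]: $M$ real polynomials of degree at most $\Delta$ in $V\le M$ variables have at most $(8e\Delta M/V)^V$ sign patterns in $\{-,0,+\}^M$. By repeating polynomials if $V>M$, the bound $(8e\Delta M)^V$ holds in all cases.

The pair $(X,G)$ has $d^2+d$ parameters. For $t\le n$, the entries of $H_t$ have degree at most $n+1$ in them. By Fact B.1, $\mathcal T\cap[n]$ is determined by the signs of $dn$ polynomials of degree at most $2d^2(n+1)$. So instances with at most $d\le n$ features produce at most
$$d\big(16e\,d^3n(n+1)\big)^{d^2+d}\le\exp(Cd^2\log n) \tag{5}$$
such sets, for an absolute constant $C$. This is at most $2^{n/2}$ when $d\le c\sqrt{n/\log n}$ and $c$ is small.

**Part 3.** There are $\binom{N^2}{N}\ge N^N$ cofinite sets with exactly $N$ switches, all in $[N^2]$. Their intersections with $[N^2+1]$ are distinct. If $d\le N^2$ features suffice for all of them, (5) gives $Cd^2\log(N^2+1)\ge N\log N$. Thus $d=\Omega(\sqrt N)$. ∎

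### C.2 Proof of Theorem 5.2

Let $h\ge1$, $k=2\cdot3^h$ and $n=k^h$. Since $k$ is even, $\Psi(t)=(-1)^t$ depends only on the last base-$k$ digit of $t$. By Lemma C.2, it is $(1+hk,r_h)$-approximable on $\{0,\dots,n-1\}$, with $2r_h\le3^{h+1}$.

Apply Lemma C.3, choosing convergence beyond $n$. The resulting instance diverges exactly at the even periods up to $n$, and it converges at $t=\infty$. Its number of features is at most
$$2+3^{h+1}(hk+2)\le9h\,9^h .$$
Take the largest $h$ with $9h\,9^h\le d$. Then $h=(\frac12-o(1))\log_3d$, and $n\ge3^{h^2}$ gives the bound. ∎

### C.3 Reading the digits of the period

**Lemma C.1.** Write $t=iL+s$ with $0\le i<k$ and $0\le s<L$. For any real numbers $w_l(i)$ and positive numbers $y_l$, the function $\operatorname{diag}_{l\in[m]}(w_l(i)y_l^s)$ is $(m+k,3)$-approximable on $\{0,\dots,kL-1\}$.

*Proof.* Put $\tilde w_l(i)=w_l(i)y_l^{-iL}$ and $Y=\operatorname{diag}(y_l)$. The function equals $\operatorname{diag}(\tilde w_l(i))Y^t$. Let $\tau=(t+\frac12)/L-\frac12$, so that $|\tau-i|<\frac12$.

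For $q>1$, define an $(m+k)\times m$ matrix $T(t)$ by
$$T(t)_{l+j,\,l}=\tilde w_l(j)\,q^{2j\tau-j^2}\qquad(0\le j<k),$$
with all other entries zero. Define $T_1(t)$ in the same way, with every $\tilde w_l(j)$ replaced by $1$. With $Z_p=\operatorname{diag}_{l\in[p]}(q^{2l/L})$, we have $T(t)=Z_{m+k}^tT(0)Z_m^{-t}$, and likewise for $T_1$. Therefore
$$T_1(t)^\top T(t)Y^t=(Z_m^{-1})^t\,T_1(0)^\top\,(Z_{m+k}^2)^t\,T(0)\,(Z_m^{-1}Y)^t \tag{6}$$
is a program of width $m+k$ and depth three.

The exponent $2j\tau-j^2=\tau^2-(j-\tau)^2$ has its unique maximum over integers at $j=i$. Let $c(t)=q^{2i\tau-i^2}$, and let $S_i$ be the shift $e_l\mapsto e_{l+i}$. As $q\to\infty$,
$$T(t)/c(t)\to S_i\operatorname{diag}(\tilde w_l(i)),\qquad T_1(t)/c(t)\to S_i .$$
Since $S_i^\top S_i=I_m$, dividing (6) by $c(t)^2$ gives the required limit. ∎

**Lemma C.2.** Let $t_1,\dots,t_h$ be the digits of $t\in\{0,\dots,k_1\cdots k_h-1\}$ in a mixed radix with all $k_j\le k$. For any real functions $f_{l,j}$,
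$$\Psi(t)=\operatorname{diag}_{l\in[m]}\Big(\prod_{j=1}^hf_{l,j}(t_j)\Big)$$
is $(m+hk,r_h)$-approximable, where $r_h=(3^{h+1}-3)/2$.

*Proof.* We use induction on $h$. For $h=0$, the function is the constant identity. Otherwise write $t=iL+s$, where $i=t_h$ is the leading digit and $L=k_1\cdots k_{h-1}$. Then
$$\Psi(t)=\operatorname{diag}(f_{l,h}(i))\,\Psi'(s).$$
By induction, $\Psi'(s)$ is a limit of functions $F(s)/c(s)$, where $F$ has width at most $m+(h-1)k$ and depth at most $r_{h-1}$.

Fix one such $F$. By Lemma C.1, each of its factors $\Lambda_j^s$ is $(m+hk,3)$-approximable as a function of $t$. The same holds for $\operatorname{diag}(f_{l,h}(i))$. So $\operatorname{diag}(f_{l,h}(i))F(s)/c(s)$ is approximable with width $m+hk$ and depth $3r_{h-1}+3=r_h$. Closure under limits completes the induction. ∎

**Lemma C.3.** Let $g>1$. Let $\Psi$ be an $m\times m$ function on $\{0,\dots,n-1\}$ that is $(w,r)$-approximable, with $w\ge m$ and $r\ge1$. Suppose $\operatorname{st}(\Psi)$ is never zero, and let $\sigma\in\{\pm1\}$. Then some $\kappa$-close instance with at most $2m+2r(w+m)$ features satisfies
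$$\operatorname{sign}\big(1-\rho(H_t)\big)=\begin{cases}\operatorname{sign}\operatorname{st}(\Psi(t-1)),&1\le t\le n,\\ \sigma,&n<t\le\infty.\end{cases}$$

*Proof.* By continuity of eigenvalues, some program $F_0$ of width at most $w$ and depth at most $r$ has $\operatorname{st}(F_0)$ of the same sign as $\operatorname{st}(\Psi)$ at all $n$ points. Pad it with identity layers to depth $r$. For small $\vartheta>0$, put
$$F(t)=\vartheta^{\,t-n-1/2}F_0(t-1)+\sigma I_m .$$

This is a program of size at most $r(w+m)$. To see this, absorb the time shift and the constant factor into the $C_j$, and multiply every base of $F_0$ by $\vartheta^{1/r}$. Then carry $\sigma I_m$ through $m$ additional coordinates with base one in each layer. For small $\vartheta$ all other bases are below one, so $F(\infty)=\sigma I_m$.

For $t\le n$, we have $\vartheta^{\,n+1/2-t}F(t)\to F_0(t-1)$ as $\vartheta\to0$, which gives the required sign of $\operatorname{st}(F(t))$. For $t>n$, choose constants $C,K$ with $\|F_0(t-1)\|_2\le CK^t$ for all $t\ge1$. When $\vartheta K<1$,
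$$\|F(t)-\sigma I_m\|_2\le CK^{n+1/2}(\vartheta K)^{1/2}.$$
For small $\vartheta$ this is below one for all $t>n$, so $\operatorname{st}(F(t))$ has sign $\sigma$. Now apply Theorem 3.2. ∎

## D Convergence patterns with a margin

### D.1 Proof of Theorem 6.1, part 1

Let $x=2^{-1/n}$ and $K=330$. For $j\in[n]$, put $a_j=a_{n+j}=x^{n+j}$ if $n+j\in S$, and $a_j=a_{n+j}=0$ otherwise. Use coordinates $(u_j,v_j)$ for $j\in[2n]$, with indices read cyclically. Let $X$ equal $x$ on each $u_j$ and $0$ on each $v_j$. Define $G_0$ by
$$u_j'=K(u_{j-1}-v_{j-1}),\qquad v_j'=a_jv_j+(1-a_j)K(u_{j-1}-v_{j-1}).$$
Put $G=(1-\varepsilon)I+\varepsilon G_0$. Its absolute row and column sums are at most $1+660\varepsilon<g$. By (1),
$$H_t=(1-\varepsilon)I+\varepsilon\widehat H_t,\qquad \widehat H_t=X^t+(I-X^t)G_0 .$$

Write $\xi=x^t$. The matrix $\widehat H_t$ is a cycle of $2n$ blocks. Block $j$ has state matrix $\operatorname{diag}(\xi,a_j)$, input $u_{j-1}-v_{j-1}$ and output $u_j-v_j$. Its transfer function is
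$$K\left(\frac{1-\xi}{z-\xi}-\frac{1-a_j}{z-a_j}\right)=\frac{K(1-z)(\xi-a_j)}{(z-\xi)(z-a_j)} .$$
By the matrix determinant lemma, the characteristic polynomial of $\widehat H_t$ is
$$\chi(z)=\prod_{j=1}^{2n}(z-\xi)(z-a_j)-K^{2n}(1-z)^{2n}\prod_{j=1}^n(\xi-a_j)^2. \tag{7}$$
At $\xi=0$ we have $\chi(1)>0$, so $I-G$ is invertible. Lemma 3.1 therefore applies with $\Sigma=I-X$ and $\alpha=1$.

If $t\in S$, the second term of (7) vanishes. All roots then lie in $[0,\frac12]$, so $\rho(H_t)\le1-\varepsilon/2$.

Suppose $t\in I_n\setminus S$. On $[n,2n]$, the function $x^t$ is at least $\frac14$ and its derivative has magnitude at least $1/(6n)$. Hence
$$|\xi-a_j|\ge\frac{\max\{1,|t-n-j|\}}{6n}\qquad(j\in[n]).$$
With $p=t-n-1$, we have $p!\,(n-1-p)!\ge(n-1)!/2^{n-1}\ge n!/4^n$. Therefore
$$\prod_{j=1}^n|\xi-a_j|\ge\frac{n!}{(24n)^n}\ge(24e)^{-n}\ge66^{-n}.$$
It follows that $\chi(2)\le4^{2n}-5^{2n}<0$. Since $\chi$ is monic, it has a real root greater than $2$. Thus $\rho(H_t)\ge1+\varepsilon$. ∎

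### D.2 Proof of Theorem 6.1, part 2

Let $\Gamma=2+2g$. Extend (1) to complex $s$ with $\Re s>0$, setting $0^s=0$. Then $H_s$ is analytic, and Proposition 4.1 gives $\|H_s\|_2\le\Gamma-1$.

Suppose $\rho(H_t)\le1-\delta$. On the circle $|z|=1-\delta/2$,
$$\|(zI-H_t)^{-1}\|_2\le\frac{\|zI-H_t\|_2^{d-1}}{|\det(zI-H_t)|}\le(2\Gamma/\delta)^d .$$
Let $k=\lceil(2d/\delta)\ln(4\Gamma/\delta)\rceil$. Cauchy's integral formula bounds the Frobenius norm of $H_t^k$ by
$$\|H_t^k\|_F\le\sqrt d\,e^{-k\delta/2}(2\Gamma/\delta)^d\le\sqrt d\,2^{-d}\le\tfrac12 .$$
If instead $\rho(H_t)\ge1$, then $\|H_t^k\|_F\ge1$.

Now consider
$$f(s)=\operatorname{tr}\big((H_s^k)^\top H_s^k\big)-\tfrac12 .$$
It is analytic and bounded by $d\,\Gamma^{2k}$ on the right half-plane, and it is real on the positive axis. It is at most $-\frac14$ on $\mathcal T\cap I_n$ and at least $\frac12$ on $I_n\setminus\mathcal T$. So $N\ge1$ switches within $I_n$ give distinct zeros $s_1,\dots,s_N\in(n,2n)$.

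Take any $t_0\in\mathcal T\cap I_n$. Dividing a bounded analytic function on the half-plane by the Blaschke factors $(s-s_j)/(s+s_j)$ of its zeros preserves its supremum norm. Hence
$$\tfrac14\le|f(t_0)|\le d\,\Gamma^{2k}\prod_{j=1}^N\frac{|t_0-s_j|}{t_0+s_j}\le d\,\Gamma^{2k}\,3^{-N}.$$
Therefore $N\le\log_3(4d\,\Gamma^{2k})=O\big(d\,\delta^{-1}\log^2(\Gamma/\delta)\big)$. ∎
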